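# The Efficiency Bound for Average Treatment Effects with Confounders Missing Not at Random: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Li (2025) gives an efficient influence function and an efficiency bound for the average treatment effect (ATE) under outcome-independent missingness of confounders. It cannot be proved as stated, because it is false. In a family of binary examples that satisfy all its assumptions, the bound is 4, while the stated formula takes every value strictly between 2 and 8. We prove a corrected theorem by a short argument: an influence function must have two prescribed conditional expectations, and these two equations can be solved directly. This yields all influence functions for arbitrary missingness patterns, the bound, and the exact conditions under which Li's influence function is correct. We also repair the accompanying estimator, and prove Li's low-rank identification theorem in a few lines without its completeness assumption.

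**Keywords:** Outcome-independent missingness; efficient influence function; shadow variable; doubly robust estimation; counterexample

## 1 Introduction

Adjusting for confounders is difficult when the chance of recording a confounder depends on its value. Yang et al. (2019) showed that the ATE remains identified if missingness is independent of the outcome given treatment and confounders (OIM) and a completeness condition holds. Li (2025) asks how precisely it can then be estimated. Theorem 7 there, which we take as the main theorem, states an efficiency bound, and Theorem 6 states that a particular estimator attains it.

Both statements are false, so we cannot give a simpler proof of either. They handle an incomplete record by averaging the conditional effect over the distribution of its missing confounders. That distribution must be learned from the outcomes of the incomplete records, yet those outcomes never enter the proposed influence function.

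This paper makes three contributions. First, we give explicit counterexamples, including one that satisfies all of Li's assumptions and has an infinite bound.

Second, we prove a corrected theorem, Theorem 4, from only the first four of Li's seven assumptions. The proof does not describe the observed-data tangent space, invert an operator, or use completeness. Its main step is a division by the probability of a complete record.

Third, we give short proofs of the surrounding results. These are Li's identification theorem at full strength, and double robustness and asymptotic normality for a repaired estimator.

The closest earlier work concerns shadow variables (D'Haultfœuille, 2010), a role that the outcome plays under OIM. For a mean with one missingness indicator, W. Li et al. (2023) introduce a representer equation, show that it is necessary for root-$n$ estimation, and construct a locally efficient estimator. Their necessity argument follows Severini and Tripathi (2012). Our equation (3) is their equation, written once per pattern, and with one incomplete pattern Theorem 4 is essentially an adaptation of their results. Shan et al. (2024) prove local efficiency for mediation effects with missing confounders, using one missingness indicator and an additional range condition. Sun and Liu (2021) give doubly robust ATE estimators that require a correct odds ratio model.

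Our method is an instance of the adjoint equation of van der Vaart (1991). The augmentation follows Robins et al. (1994), and the cross-fitting argument follows Chernozhukov et al. (2018). To our knowledge, the counterexamples, the solution for arbitrary patterns, and Proposition 1 are new.

Section 2 gives the setup and Li's claim. Sections 3, 4 and 5 treat identification, estimation and inference. Section 6 presents the counterexamples. All proofs are in the Supplementary material.

## 2 Setup

### 2.1 Notation

Let $A\in\{0,1\}$ be the treatment and $X\in\mathbb R^p$ the confounders, and put $W=(A,X)$. The potential outcomes $Y(0),Y(1)$ have finite variance, and $Y=Y(A)$. The pattern $R\in\{0,1\}^p$ marks the recorded coordinates $X_R$. We observe $n$ independent copies of $\mathcal O=(A,X_R,Y,R)$. Define
$$
D=\mathbb I\{R=1_p\},\quad I_r=\mathbb I\{R=r\},\quad \pi=P(D=1\mid W),\quad \pi_r=P(R=r\mid W),\quad \xi_r=\pi_r/\pi .
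$$
The index $r$ always ranges over the *incomplete* patterns of positive probability.

We write $\mathbb P_n$ for the sample average and $\mathbb P$ for the expectation with fitted functions held fixed. The norm $\|\cdot\|_2$ and square-integrability refer to the true law $P$.

### 2.2 Framework and assumptions

The assumptions are numbered as in Li (2025).

**Assumption 1.** *(Unconfoundedness)* $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$.

**Assumption 2.** *(Overlap)* $e(X)=P(A=1\mid X)$ is bounded away from 0 and 1.

**Assumption 3.** *(OIM)* $\{Y(0),Y(1)\}\perp\!\!\!\perp R\mid W$.

**Assumption 4.** *(Non-degenerate missingness)* $P(D=1\mid W,Y)$ is bounded away from 0.

**Assumption 5.** *(Completeness in $Y$)* If $g(W)$ is square-integrable and $\mathbb E[Dg\mid A,Y]=0$, then $g=0$.

**Assumption 6.** *(Low rank)* Some square-integrable $\phi(A,Y)>0$ satisfies $\mathbb E[\phi\mid W,D=1]=1/\pi$.

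**Assumption 7.** *(Completeness in $X$)* If $g(A,Y)$ is square-integrable and $\mathbb E[g\mid W,D=1]=0$, then $g=0$.

Let $m(W)=\mathbb E[Y\mid W]$ and $\varepsilon=Y-m(W)$. The conditional effect is $\tau(X)=m(1,X)-m(0,X)$, and the ATE is $\tau=\mathbb E[\tau(X)]$. With $e_a(X)=P(A=a,D=1\mid X)$, define
$$
\alpha=\frac{A}{e(X)}-\frac{1-A}{1-e(X)},\qquad \omega=\frac{\alpha}{\pi}=\frac{A}{e_1(X)}-\frac{1-A}{e_0(X)} .
$$
Assumptions 2 and 3 give the following identities, which we use throughout:
$$
\begin{gathered}
\mathbb E[D\mid W,Y]=\pi,\qquad \mathbb E[I_r\mid W,Y]=\pi_r,\qquad \mathbb E[g(W,Y)\mid W,R]=\mathbb E[g(W,Y)\mid W],\\
\mathbb E[g(1,X)-g(0,X)]=\mathbb E[\alpha\, g(W)].
\end{gathered}\tag{1}
$$

### 2.3 The claim in Li (2025)

Let $\mu_a=\mathbb E[m(a,X)\mid A,X_R,R]$ and $\sigma_a^2(X)=\operatorname{Var}[Y(a)\mid X]$. Li's Theorem 7 asserts that, under Assumptions 1–7, the efficient influence function and the bound are
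$$
\varphi_L=\mu_1-\mu_0-\tau+D\omega\varepsilon,\qquad
V_L=\mathbb E[\varphi_L^2]=\operatorname{Var}(\mu_1-\mu_0)+\sum_{a=0}^1\mathbb E\left[\frac{\sigma_a^2(X)}{e_a(X)}\right].\tag{2}
$$
Li's estimator $\hat\tau_L$ is the sample average, with or without cross-fitting, of
$$
\hat\mu_1-\hat\mu_0+\frac{AD(Y-\hat\mu_1)}{\hat e_1(X)}-\frac{(1-A)D(Y-\hat\mu_0)}{\hat e_0(X)} .
$$

## 3 Identification

Li's Theorem 3 states that, under OIM, Assumptions 6 and 7 identify $\pi$. This is true, and Assumption 7 is not needed.

**Theorem 1.** *Under Assumptions 3 and 6, the law of $\mathcal O$ determines $\pi$ and the law of $(W,Y)$. If Assumptions 1 and 2 also hold, it determines $\tau$.*

The proof, in S.1, rests on the orthogonality idea of Li's Section S.8.3. Applying it to $1/\pi$ directly removes any need for $\phi$ to be unique.

## 4 Estimation

### 4.1 Doubly robust estimator

An incomplete record needs a substitute for $\tau(X)$ that is unbiased whatever the missing values are.

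**Definition 1.** *A bridge is a family $b=(b_r)$ of functions $b_r(A,X_r,Y)$ with $\mathbb E[\pi_rb_r^2]<\infty$ and*
$$
\mathbb E[b_r\mid W]=\tau(X)\quad\text{almost surely on }\{\pi_r>0\}.\tag{3}
$$

Given $b$, put $\eta_r=b_r-\tau(X)$ and
$$
\varphi_b=\tau(X)-\tau+D\omega\varepsilon+\sum_r(I_r-D\xi_r)\,\eta_r .\tag{4}
$$
This is a function of $\mathcal O$, because it equals $b_r-\tau$ when $R=r$.

Take bounded fits $\hat\omega(W),\hat\xi_r(W)$ and square-integrable fits $\hat m(W),\hat b_r(A,X_r,Y)$. Put $\hat\tau(X)=\hat m(1,X)-\hat m(0,X)$ and $\hat\eta_r=\hat b_r-\hat\tau(X)$. The repaired estimator is
$$
\hat\tau_{\rm DR}=\mathbb P_n\hat\Gamma,\qquad
\hat\Gamma=\hat\tau(X)+D\hat\omega\,(Y-\hat m)+\sum_r(I_r-D\hat\xi_r)\,\hat\eta_r .\tag{5}
$$
The cross-fitted version uses a fixed number of folds and evaluates each fold with fits from the others. Conditions on the fits are then imposed for every fold.

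### 4.2 Consistency

Let $\hat\rho_r=\mathbb E[\hat\eta_r\mid W]$, computed with the fits held fixed. This is the error in the fitted version of (3). Define
$$
\delta_n=\|\hat\omega-\omega\|_2\,\|\hat m-m\|_2+\sum_r\|\hat\xi_r-\xi_r\|_2\,\|\hat\rho_r\|_2 .
$$

**Theorem 2.** *Under Assumptions 1–4, $|\mathbb P\hat\Gamma-\tau|\le\delta_n$. If $\delta_n=o_P(1)$ and $\|\hat\Gamma\|_2=O_P(1)$, the cross-fitted $\hat\tau_{\rm DR}$ is consistent.*

The bias therefore vanishes if the weights $\hat\omega,\hat\xi_r$ are correct. It also vanishes if $\hat m=m$ and every $\hat\rho_r=0$. The proof is in S.2.

## 5 Inference

### 5.1 Asymptotic normality

As in Li (2025), the rates of the fits are assumed.

**Assumption 8.** There is a bridge $b$ with square-integrable components, and:

(a) $\hat\omega$ and $\hat\xi_r$ are bounded by a fixed constant, and $\hat m,\hat\omega,\hat\xi_r,\hat b_r$ converge in probability to $m,\omega,\xi_r,b_r$ in $\|\cdot\|_2$;

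(b) $\delta_n=o_P(n^{-1/2})$;

(c) the estimator is cross-fitted, or $\hat\Gamma$ takes its values in a fixed $P$-Donsker class.

**Theorem 3.** *Under Assumptions 1–4 and 8, $\hat\tau_{\rm DR}-\tau=\mathbb P_n\varphi_b+o_P(n^{-1/2})$. Hence $\sqrt n(\hat\tau_{\rm DR}-\tau)\rightsquigarrow\mathcal N(0,\mathbb E[\varphi_b^2])$.*

The proof is in S.3. If every $\pi_r$ is positive almost surely, then $\hat\rho_r=\mathbb E[\hat\eta_r-\eta_r\mid W]$, so errors of order $o_P(n^{-1/4})$ suffice for (b).

### 5.2 Semiparametric efficiency bounds

Under OIM, the law of $(W,R,Y)$ factors into the law of $(W,R)$ and the law of $Y$ given $W$. Like Li, we use submodels with bounded scores:
$$
dP_t=\{1+tu_t(W,R)\}\{1+tv_t(W,Y)\}\,dP,\qquad \mathbb E[u_t]=0,\quad \mathbb E[v_t\mid W]=0.\tag{6}
$$
Here $u_t$ and $v_t$ converge uniformly to bounded limits $u$ and $v$ as $t\to0$. For small $t$, the law $P_t$ satisfies Assumptions 1–4: given $X$, draw each $Y(a)$ from $P_t(\cdot\mid A=a,X)$ independently of $(A,R)$.

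The observed-data score is $s=\mathbb E[u+v\mid\mathcal O]$. Let $\dot\tau$ be the derivative of the ATE at $t=0$. An *influence function* is a mean-zero, square-integrable $\varphi(\mathcal O)$ such that
$$
\dot\tau=\mathbb E[\varphi s]\quad\text{for every submodel}.\tag{7}
$$
It is *efficient* if it has least variance. The *efficiency bound* is $V^*=\sup\dot\tau^2/\mathbb E[s^2]$, the supremum of the Cramér–Rao bounds of the submodels, with $0/0=0$. When $V^*$ is finite, no regular estimator has a smaller limiting variance (van der Vaart, 1998, Theorem 25.20).

**Theorem 4.** *Under Assumptions 1–4:*

*(a) The influence functions of $\tau$ are exactly the functions $\varphi_b$ with $b$ a bridge. The variance of $\varphi_b$ is*
$$
V(b)=\operatorname{Var}[\tau(X)]+\sum_r\mathbb E[\pi_r\eta_r^2]+\mathbb E\left[\frac1\pi\Big(\alpha\varepsilon-\sum_r\pi_r\eta_r\Big)^2\right].\tag{8}
$$

*(b) If there is no bridge, then $V^*=\infty$. Otherwise some bridge $b^*$ minimizes (8), the efficient influence function is $\varphi_{b^*}$, and $V^*=V(b^*)$.*

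The proof is in S.4. Without missing data, (8) is the bound of Hahn (1998). The estimator (5) attains $V^*$ when Assumption 8 holds with $b=b^*$.

**Remark 1.** If $X$ has finite support, Assumption 5 guarantees a bridge. The map $g(A,Y)\mapsto\mathbb E[g\mid W]$ then has an injective adjoint and a finite-dimensional target, so it is onto.

The next result determines when Li's influence function is correct.

**Corollary 1.** *Suppose Assumptions 1–4 hold.*

*(a) $\varphi_L$ is an influence function if and only if $\tau(X)=\mu_1-\mu_0$ almost surely.*

*(b) It is efficient if and only if, in addition, $\mathbb E[\omega\varepsilon\pi_rk]=0$ for every $r$ and every $k(A,X_r,Y)$ with $\mathbb E[\pi_rk^2]<\infty$ and $\mathbb E[k\mid W]=0$ on $\{\pi_r>0\}$.*

*(c) Suppose also that $R\in\{0_p,1_p\}$, that $\pi$ is bounded away from 1, and that Assumption 7 holds. Then there is at most one bridge, and $\varphi_L$ is efficient if and only if $\tau(X)$ is constant.*

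Thus $\varphi_L$ is wrong whenever the conditional effect is not determined by $(A,X_R,R)$. The proof is in S.5.

Theorem 4 applies at every law satisfying Assumptions 1–7, but its submodels need only satisfy Assumptions 1–4. Under two side conditions, imposing all seven assumptions along the submodels changes nothing.

**Proposition 1.** *Suppose Assumptions 1–7 hold and $\pi$ is bounded away from 1. Suppose also that $(X,Y)$ is discrete, or that $Y$ given $W$ has a jointly continuous density $f(y\mid w)$ with respect to a $\sigma$-finite measure $\nu$. Then admitting only submodels that satisfy Assumptions 1–7 leaves the influence functions and $V^*$ unchanged.*

The proof is in S.6.

## 6 Counterexamples

Let $X,Y\in\{-1,1\}$, $A,R\in\{0,1\}$ and $S=2A-1$. Fix $0<\beta<1$. For $|t|<1$, let $P_t$ give the sixteen points the probabilities
$$
\tfrac1{16}(1+\beta SXY)(1+tSY).\tag{9}
$$

**Proposition 2.** *Every $P_t$ satisfies Assumptions 1–7. At $P_0$, the function $\varphi_L$ violates (7) along (9). The efficient influence function is $2SY$, and*
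$$
V^*=4,\qquad V_L=8-6\beta^2 .
$$
*This holds whether or not Assumptions 5–7 are imposed on the submodels.*

Li's bound is therefore too large when $\beta^2<2/3$ and too small when $\beta^2>2/3$.

**Remark 2.** In (9), $R$ is independent of the other variables only to simplify the arithmetic. Keep the law of $(W,Y)$ under $P_0$, and set $1/\pi=2+\beta X/2$. Missingness is now not at random, and Assumptions 1–7 hold with $\phi=2+SY/2$. By Corollary 1(a) and Proposition 1, $\varphi_L$ again fails to be an influence function.

The existence of a bridge does not follow from Li's assumptions.

**Proposition 3.** *Let $X,Z\sim\mathcal N(0,1)$ and $A,R\sim\mathrm{Bernoulli}(1/2)$ be independent, and let $Y(a)=X+a\max(X,0)+Z$. Then Assumptions 1–7 hold and $V^*=\infty$, whether or not Assumptions 5–7 are imposed on the submodels.*

Finally, Li's estimator has no protection against errors on incomplete records.

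**Proposition 4.** *Suppose Assumptions 1–4 hold and $P(D=0)>0$. Take $\hat e_a=e_a$, $\hat\mu_0=\mu_0$ and $\hat\mu_1=\mu_1+h_n(1-D)$.*

*(a) If $h_n=n^{-1/3}$, the hypotheses of Li's Theorem 6 hold, but $\sqrt n(\hat\tau_L-\tau)\to\infty$ in probability.*

*(b) If $h_n=1$, then $\hat\tau_L$ is inconsistent although $\hat e_a$ is exact, contrary to Li's Theorems 4 and 5.*

These three propositions are proved in S.7.

**Remark 3.** The error in Li's Theorem 6 arises in Lemma S4 of that paper. Its proof replaces $\mu_1-\hat\mu_1$ at the realized pattern by its value at $R=1_p$. The proof of Li's Theorem 7 argues that $\varphi_L$ lies in the tangent space, but does not verify (7).

## 7 Conclusion

The efficiency theorem of Li (2025) is false as stated. Theorem 4 replaces it: each incomplete record contributes a bridge, the complete records correct for errors in that bridge, and the bound is the minimum of (8).

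Two questions are not settled here. We have not constructed fits that achieve Assumption 8. Outside the side conditions of Proposition 1, we have not determined whether imposing Assumptions 5–7 on all nearby laws can lower the bound.

## S Supplementary material

### S.1 Proof of Theorem 1

Let $P$ and $P'$ satisfy Assumptions 3 and 6 and give $\mathcal O$ the same law. Put $q=1/\pi$ and $q'=1/\pi'$. Every integrand below is a function of $\mathcal O$, so its expectation is the same under both laws. We have
$$
\mathbb E[Dq^2]=\mathbb E[Dq\phi]=\mathbb E[\phi]=\mathbb E[Dq'\phi]=\mathbb E[Dq'q]<\infty .
$$
The first and last equalities use Assumption 6 under $P$. The middle two use (1), under $P$ and under $P'$ respectively.

By symmetry, $\mathbb E[Dq'^2]=\mathbb E[Dqq']$. Hence $\mathbb E[D(q-q')^2]=0$. Since $\pi$ and $\pi'$ are positive, $\pi=\pi'$ almost surely under both laws. Finally, $\mathbb E[g(W,Y)]=\mathbb E[Dq\,g(W,Y)]$ for bounded $g$, which identifies the law of $(W,Y)$. □

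### S.2 Proof of Theorem 2

By (1), the three parts of (5) have means
$$
\begin{aligned}
\mathbb P[\hat\tau(X)]&=\tau+\mathbb P[D\omega(\hat m-m)],\\
\mathbb P[D\hat\omega(Y-\hat m)]&=-\mathbb P[D\hat\omega(\hat m-m)],\\
\mathbb P[(I_r-D\hat\xi_r)\hat\eta_r]&=\mathbb P[D(\xi_r-\hat\xi_r)\hat\rho_r].
\end{aligned}
$$
Adding these and applying the Cauchy–Schwarz inequality gives $|\mathbb P\hat\Gamma-\tau|\le\delta_n$. Given its training data, each fold's contribution to $\hat\tau_{\rm DR}$ has variance at most $\|\hat\Gamma\|_2^2/n$. Chebyshev's inequality then gives consistency. □

### S.3 Proof of Theorem 3

Put $\Gamma=\varphi_b+\tau$. Then
$$
\begin{aligned}
\hat\Gamma-\Gamma={}&\hat\tau(X)-\tau(X)-D\hat\omega(\hat m-m)+\sum_r(I_r-D\hat\xi_r)(\hat\eta_r-\eta_r)\\
&+D(\hat\omega-\omega)\varepsilon-\sum_rD(\hat\xi_r-\xi_r)\eta_r .
\end{aligned}
$$
The first line has norm $o_P(1)$ by Assumptions 2 and 8(a). Each term in the second line has the form $g_n\zeta$, where $|g_n|\le C$, $\|g_n\|_2=o_P(1)$, and $\zeta$ is fixed and square-integrable. For every $M$,
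$$
\|g_n\zeta\|_2\le M\|g_n\|_2+C\,\|\zeta\,\mathbb I\{|\zeta|>M\}\|_2 .
$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\|\hat\Gamma-\Gamma\|_2=o_P(1)$.

Now write, fold by fold in the cross-fitted case,
$$
\hat\tau_{\rm DR}-\tau=\mathbb P_n\varphi_b+(\mathbb P_n-\mathbb P)(\hat\Gamma-\Gamma)+(\mathbb P\hat\Gamma-\tau).
$$
The last term is $o_P(n^{-1/2})$ by Theorem 2. Under cross-fitting, each fold's share of the middle term has conditional mean zero and conditional variance at most $\|\hat\Gamma-\Gamma\|_2^2/n$. It is therefore $o_P(n^{-1/2})$.

In the Donsker case we use Lemma 19.24 of van der Vaart (1998). It states that if $\hat g$ takes values in a $P$-Donsker class and $\|\hat g-g\|_2=o_P(1)$ for a square-integrable $g$, then $(\mathbb P_n-\mathbb P)(\hat g-g)=o_P(n^{-1/2})$. In both cases, the central limit theorem finishes the proof. □

### S.4 Proof of Theorem 4

*Step 1: two equations.* Along (6), the outcome regression is $m_t=m+t\,\mathbb E[\varepsilon v_t\mid W]$, and the ATE is $\mathbb E[(1+tu_t)\{m_t(1,X)-m_t(0,X)\}]$. By (1),
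$$
\dot\tau=\mathbb E[\tau(X)u]+\mathbb E[\alpha\varepsilon v].\tag{S1}
$$
For a mean-zero, square-integrable $\varphi(\mathcal O)$, we have $\mathbb E[\varphi s]=\mathbb E[\varphi u]+\mathbb E[\varphi v]$. The functions $u$ and $v$ vary freely. So (7) holds if and only if $\mathbb E[\varphi\mid W,R]-\tau(X)$ is constant and $\mathbb E[\varphi\mid W,Y]-\alpha\varepsilon$ is a function of $W$. Taking the mean of the first, and the mean given $W$ of the second, turns these conditions into
$$
\mathbb E[\varphi\mid W,R]=\tau(X)-\tau,\qquad \mathbb E[\varphi\mid W,Y]=\tau(X)-\tau+\alpha\varepsilon .\tag{S2}
$$

*Step 2: their solution.* On $\{R=r\}$, any function $\varphi$ of $\mathcal O$ equals $b_r(A,X_r,Y)-\tau$ for some $b_r$. On $\{D=1\}$ it is an arbitrary function of $(W,Y)$. With $\eta_r=b_r-\tau(X)$, we can therefore write
$$
\varphi=\tau(X)-\tau+Dh(W,Y)+\sum_rI_r\eta_r .\tag{S3}
$$
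By (1), the second equation in (S2) says that $\pi h+\sum_r\pi_r\eta_r=\alpha\varepsilon$. Dividing by $\pi$ gives
$$
h=\omega\varepsilon-\sum_r\xi_r\eta_r ,
$$
which says exactly that $\varphi$ has the form (4). On $\{R=r\}$, the first equation in (S2) is (3). On $\{D=1\}$ it says that $\mathbb E[h\mid W]=0$, which follows from (3) and the formula for $h$.

Square-integrability of $\varphi$ forces $\mathbb E[\pi_rb_r^2]<\infty$. Conversely, this condition makes every term of (4) square-integrable, because $\xi_r^2\le\pi_r/\pi^2$ and $\pi$ is bounded away from 0.

The terms $Dh$ and $I_r\eta_r$ in (S3) have disjoint supports and mean zero given $W$. This gives (8) and proves (a).

*Step 3: the bound.* Both $s$ and $\dot\tau$ are linear in $(u,v)$. Hence $V^*<\infty$ exactly when $s\mapsto\dot\tau$ is a well-defined bounded linear functional. By the Riesz representation theorem, this holds exactly when an influence function exists. In that case the representer in the closure of the scores is an influence function with variance $V^*$. Every other influence function differs from it by a nonzero orthogonal term, and so has larger variance. Part (b) now follows from (a). □

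### S.5 Proof of Corollary 1

(a) By (1), $\mathbb E[\varphi_L\mid W,R]=\mu_1-\mu_0-\tau$. So (S2) forces $\tau(X)=\mu_1-\mu_0$. Conversely, suppose this equality holds, and let $b_r(A,X_r)$ be the value of $\mu_1-\mu_0$ at pattern $r$. Then $\eta_r=0$ on $\{\pi_r>0\}$, so $b$ is a bridge and $\varphi_b=\varphi_L$.

(b) The bridges are the families $b+(k_r)$ with each $k_r$ as in the statement. By (8), $V(b+t(k_r))$ is a convex quadratic in $t$ with slope $-2\sum_r\mathbb E[\omega\varepsilon\pi_rk_r]$ at zero. Thus $b$ is a minimizer exactly when all these slopes vanish.

(c) Two bridges differ by a square-integrable $k(A,Y)$ with $\mathbb E[k\mid W]=0$, and Assumption 7 gives $k=0$. So the condition in (a) alone decides efficiency. It holds if $\tau(X)$ is constant. Conversely, it makes $\tau(X)$ constant on $\{A=1,R=0_p\}$. This event has positive probability given $X$ almost surely, so $\tau(X)$ is constant. □

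### S.6 Proof of Proposition 1

Define $T:L^2(A,Y)\to L^2(W)$ by $Tg=\mathbb E[g\mid W]$. Its adjoint is $T^*g=\mathbb E[g\mid A,Y]$. Under Assumptions 3 and 4, Assumptions 7 and 5 say that $T$ and $T^*$ are injective.

Both $s$ and (S1) are $L^2$-continuous in $(u,v)$. It therefore suffices to construct submodels that satisfy Assumptions 1–7 and whose pairs $(u,v)$ form a dense linear subspace of all admissible pairs.

*Finite-rank directions.* Call a measurable rectangle $B\times C$ good if $f(y\mid w)$ is bounded away from 0 on it. In the discrete case, $\nu$ is counting measure. In either case, countably many good rectangles cover $\{f>0\}$.

Let $\mathcal G$ be the span of the bounded functions $\mathbb I\{W\in B,Y\in C\}/f(Y\mid W)$ over good rectangles. A function orthogonal to $\mathcal G$ has zero $P_W\otimes\nu$-integral over every subrectangle of a good rectangle, so it vanishes almost surely. Thus $\mathcal G$ is dense in $L^2(W,Y)$.

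For $\gamma\in\mathcal G$, the bounded operator $Kg=\mathbb E[\gamma g\mid W]$ on $L^2(A,Y)$ has finite rank. Indeed, one rectangle contributes $\mathbb I\{W\in B\}\int_Cg(A,y)\,d\nu(y)$, which lies in a space of dimension at most two.

The kernel of $T+tK$ lies in $T^{-1}(\operatorname{range}K)$. Since $T$ is injective, this space is finite-dimensional and $T$ is bounded below on it. So $T+tK$ is injective for small $t$. The same argument applies to $T^*+tK^*$.

*The submodels.* Choose $\gamma\in\mathcal G$ and bounded functions $k(A,Y)$, $u_1(W)$ and $u_2(W,R)$, with $\mathbb E[u_1]=0$ and $\mathbb E[u_2\mid W,D]=0$. Define $P_t$ as follows.

- Multiply the law of $W$ by $1+tu_1$.
- Multiply the law of $Y$ given $W$ by $(1+t\gamma)/(1+t\,\mathbb E[\gamma\mid W])$.
- Set $1/\pi_t=\mathbb E_t[\phi(1+tk)\mid W]$.
- Multiply the law of $R$ given $(W,D)$ by $1+tu_2$, and keep $R\perp\!\!\!\perp Y\mid W$.

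Put $v=\gamma-\mathbb E[\gamma\mid W]$ and $\lambda=\mathbb E[\pi\phi(k+v)\mid W]$. The function $\pi\phi$ is positive and has mean 1 given $W$. Hence $\lambda$ is bounded, and $\pi/\pi_t=1+t\lambda+O(t^2)$ uniformly. Since $\pi$ is bounded away from 0 and 1, $P_t$ is a submodel of the form (6), with this $v$ and with
$$
u=u_1+u_2+\lambda\,\frac{\pi-D}{1-\pi}.
$$
Assumption 6 holds by construction. The conditional expectation operators of $P_t$ are $T+tK$ and $T^*+tK^*$, composed with multiplications by functions bounded away from 0 and $\infty$. So Assumptions 5 and 7 hold for small $t$.

*Density.* The pair $(u,v)$ is linear in $(\gamma,k,u_1,u_2)$. First take $\gamma=0$. The functions $\phi k$ are dense in $L^2(A,Y)$ because $\phi>0$, and $T$ has dense range because $T^*$ is injective. Hence the functions $\lambda=\pi T(\phi k)$ are dense in $L^2(W)$.

Any mean-zero function of $(W,R)$ is the sum of a mean-zero function of $W$, a function with mean zero given $(W,D)$, and $D-\pi$ times a function of $W$. The closure of our pairs therefore contains every admissible $(u,0)$. Since $\mathcal G$ is dense, it contains every admissible $(u,v)$. □

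### S.7 Proofs for the counterexamples

*Proof of Proposition 2.* Summing (9) over $Y$ gives $(1+t\beta X)/8$. So under $P_t$, the treatment is a fair coin independent of $X$, and $R$ is a fair coin independent of $(W,Y)$. With potential outcomes drawn as described after (6), Assumptions 1–4 hold. Assumption 6 holds with $\phi=2$.

For fixed $S$, the $2\times2$ matrix with entries $(1+\beta Sxy)(1+tSy)$ has determinant $4\beta S(1-t^2)\neq0$. This gives Assumptions 5 and 7.

Because treatment is randomized, the ATE under $P_t$ is $\mathbb E_t[2SY]=2t$. Thus $\dot\tau=2$, and the score is $s=SY$ with $\mathbb E[s^2]=1$. This submodel alone shows that $V^*\ge4$.

At $P_0$ we have $m=\beta SX$, $\tau(X)=2\beta X$, $\mu_1-\mu_0=2\beta XD$ and $\omega=4S$. Hence $\varphi_L=D(4SY-2\beta X)$. Since $\mathbb E[SXY]=\beta$,
$$
\mathbb E[\varphi_Ls]=2-\beta^2\neq\dot\tau,\qquad \mathbb E[\varphi_L^2]=8-6\beta^2 .
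$$
The function $b_0=2SY$ is a bridge, and (4) with $\xi_0=1$ gives $\varphi_b=2SY$. By Theorem 4 it satisfies (7) for every submodel, and its variance is 4. Thus $V^*=4$ and $2SY$ is efficient. □

*Proof of Proposition 3.* Assumptions 1–4 are immediate, and Assumption 6 holds with $\phi=2$. Each $m(a,\cdot)$ is a piecewise linear bijection of $\mathbb R$. Let $f_Z$ be the standard normal density.

If $g(Y)$ is square-integrable given $A=a$, then $G(z)=\int g(y)f_Z(y-z)\,dy$ converges absolutely for almost every $z$. The function $e^{z^2/2}G(z)=\int g(y)f_Z(y)e^{zy}\,dy$ is a two-sided Laplace transform. It therefore converges everywhere, is smooth, and vanishes identically only if $g=0$. This gives Assumption 7.

If $\mathbb E[g(X)\mid A=a,Y]=0$, then the image of the finite signed measure $g\,dP_X$ under $m(a,\cdot)$ has zero convolution with $f_Z$. Taking Fourier transforms gives $g=0$, so Assumption 5 holds.

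For a bridge, the choice $g=b_0(0,\cdot)$ would give $G(x)=\max(x,0)$ almost everywhere. No smooth function does this. Theorem 4 gives $V^*=\infty$, and Proposition 1 extends the conclusion to submodels satisfying Assumptions 1–7. □

*Proof of Proposition 4.* Since $D(1-D)=0$,
$$
\hat\tau_L-\tau=\mathbb P_n\varphi_L+h_n\,\mathbb P_n(1-D).
$$
Here $\mathbb P_n\varphi_L=O_P(n^{-1/2})$, and $\mathbb P_n(1-D)\to P(D=0)>0$. This gives the divergence in (a) and the inconsistency in (b).

It remains to check Li's hypotheses. Beyond Assumptions 1–4, Li's Theorem 6 requires:

- fitted propensities in $[c,1]$ for some $c>0$, and bounded second moments;
- $L^2$-consistency of $\hat e_a$ and $\hat\mu_a$;
- $\|\hat e_a-e_a\|_2\,\|\hat\mu_a-\mu_a\|_2=o_P(n^{-1/2})$;
- cross-fitting, or fits and true functions in a Donsker class.

The first three hold because $\hat e_a=e_a$ and $h_n\to0$. The fits are nonrandom, so cross-fitting does not change them. They also lie, with the true functions, in a bounded subset of the span of finitely many square-integrable functions, which is a Donsker class.

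For (b), Li's consistency conditions require the first item, consistency of $\hat e_a$ and $1/\hat e_a$, and closeness of $\hat\mu_a$ to some fit that is independent of the observation at which it is evaluated. Exact propensities and a fixed $\hat\mu_a$ meet these conditions. □
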